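# How Many Factors Can Double Cross Validation Count? Sharp Leverage Thresholds in Long Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng, Xia and Zhang (2019) proposed double cross validation (DCV) for the number of factors, analysed it when that number is fixed, and remarked that it may grow slowly. We determine how large it can be under heteroscedastic errors, for $n$ i.i.d. sub-Gaussian observations on $p$ variables with $p/n$ small. The answer depends on the leverages of the loading matrix, whose average is the number of factors divided by $p$. Suppose that the errors are uncorrelated, the signal-to-noise ratio exceeds a large constant, and the fold sizes lie between a large multiple of $\log n$ and $n/2$. If the leverages are bounded by a constant below $4/9$, DCV is consistent for arbitrarily unequal error variances, even when all candidates up to $p-1$ are searched. The constant is sharp: for every $\alpha\in(4/9,1)$ we construct a strong factor model, with all leverages close to $\alpha$, in which this search fails with probability tending to one. For Gaussian data with independent Gaussian loadings, error variances bounded above and below, $p/n\to0$ and $\log n=o(p)$, the threshold is $1/2$ instead. The counterexamples also cover leave-one-out folds.

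## 1. Introduction

A factor model summarizes $p$ variables by $d_0$ latent ones, and most of its uses begin with a choice of $d_0$. The standard estimators of Bai and Ng (2002), Onatski (2010) and Ahn and Horenstein (2013) search over a short list of candidates $0,\dots,d_{\max}$. Cross validation offers an alternative that needs no penalty function; see Bro et al. (2008) for a review. Zeng, Xia and Zhang (2019), hereafter ZXZ, proposed double cross validation, which holds out observations to estimate the loadings and then holds out variables to estimate the factors. They report that it performs especially well under heteroscedasticity.

The theorem of ZXZ keeps $d_0$ and $d_{\max}$ fixed, and their Remark 1 asserts an extension to slowly varying $d_0$. In practice the candidates need not be few relative to $p$: their application takes $d_{\max}=15$ for $25$ portfolios. Among related methods, Wei and Chen (2020) use $K$-fold validation in both directions, and Owen and Wang (2016) study bi-cross-validation under heteroscedasticity by simulation.

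For other estimators, growing $d_0$ has been treated by Li, Li and Shi (2017). The growth allowed is $o(n^{1/6})$ in Cai, Han and Pan (2020), $o(p^{1/6})$ in Fan, Guo and Zheng (2022), and $o(n^{1/3})$ in Hu et al. (2020). These papers admit larger $p/n$, and in part weaker factors, than we do. We know of no earlier consistency theorem for DCV with $d_0$ proportional to $p$, and of no earlier result on how large that proportion can be.

In this paper we find the limits for long panels, meaning that $p/n$ is small. Under the conditions listed in the abstract, DCV is consistent when all leverages are bounded by a constant below $4/9$. For balanced loadings this allows almost $4p/9$ factors. An explicit example shows that $4/9$ cannot be raised. For the Gaussian loadings used in the simulations of ZXZ, the limit is $p/2$ factors. The positive results rest on a matrix inequality that treats the leverage correction in DCV exactly, whereas ZXZ expand it to first order.

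A leverage bound of $1/2$ also occurs in robust variance estimation with many regressors (Cattaneo, Jansson and Newey, 2018) and in minimum trace factor analysis (Saunderson et al., 2012). Those results concern different procedures and are not used here.

Section 2 introduces the model and Section 3 the criterion. Section 4 states the theorems, Section 5 explains the two counterexamples, and Section 6 concludes. All proofs are in the Appendix.

## 2. Factor model and its leverages

Let
$$
x_i=Lf_i+e_i,\qquad i=1,\dots,n,
$$
where $L\in\mathbb R^{p\times d_0}$ has full column rank. The factors $f_i$ and errors $e_i$ have mean zero and are uncorrelated with each other. Their covariance matrices are $I_{d_0}$ and a positive definite $\Sigma$, so that $x_i$ has covariance $\Sigma_x=LL^\top+\Sigma$. We write $\lambda_j(\cdot)$ for the $j$th largest eigenvalue, $\|\cdot\|$ for the operator norm and $\preceq$ for the positive semidefinite order.

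Let $Q$ be the orthogonal projection onto the null space of $L^\top$. The *leverage* of variable $s$ is $w_s=1-Q_{ss}$, and
$$
\frac1p\sum_{s=1}^p w_s=\frac{d_0}{p}.
$$

For a positive definite $A$, let $\Psi(A)$ be the diagonal matrix with entries $1/(A^{-1})_{ss}$. These are the variances left after regressing each variable on all the others; their use in factor analysis goes back to Guttman (1956). We measure error correlation by
$$
\kappa(\Sigma)=\min\{\kappa:\ \Sigma\preceq\kappa\,\Psi(\Sigma)\}\ \ge 1 .
$$
Every diagonal $\Sigma$ has $\kappa(\Sigma)=1$, however unequal its entries.

## 3. Double cross validation with many factors

Split the observations into folds $M_1,\dots,M_K$ of sizes $n_1,\dots,n_K$, and put
$$
S_k=\frac1{n-n_k}\sum_{i\notin M_k}x_ix_i^\top,\qquad V_k=\frac1{n_k}\sum_{i\in M_k}x_ix_i^\top .
$$
For a symmetric $S$ with orthonormal eigenvectors $\phi_1,\dots,\phi_p$, ordered by decreasing eigenvalue, let $Q_d(S)=\sum_{l>d}\phi_l\phi_l^\top$. Ties are broken by a fixed rule.

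For $i\in M_k$, DCV regresses $x_i$ on the first $d$ eigenvectors of $S_k$, omitting variable $s$, and then predicts $x_{is}$. By the deletion formula for least squares, the prediction error is $(Q_dx_i)_s/(Q_d)_{ss}$, where $Q_d=Q_d(S_k)$. For positive semidefinite $P$ and $V$, define
$$
R(P,V)=\sum_{s}\frac{(PVP)_{ss}}{P_{ss}^2},
$$
with $R=+\infty$ if some $P_{ss}=0$. The criterion and estimator of ZXZ are then
$$
DCV(d)=\frac1p\sum_{k=1}^K\frac{n_k}{n}R\big(Q_d(S_k),V_k\big),\qquad
\widehat d=\operatorname*{argmin}_{0\le d\le d_{\max}}DCV(d).
$$
We allow any $d_{\max}$ with $d_0\le d_{\max}\le p-1$.

## 4. Limits of the consistency of the estimation

**Assumption 1.** The $x_i$ are i.i.d., and for a constant $\zeta$, $\mathbb E\exp(t^\top x_i)\le\exp(\zeta^2t^\top\Sigma_xt/2)$ for all $t\in\mathbb R^p$.

**Assumption 2.** The folds are nonrandom and $n_k\le n/2$ for all $k$.

We say that the data are *Gaussian* if the pairs $(f_i,e_i)$ are i.i.d. and jointly normal. Assumption 1 then holds with $\zeta=1$. Assumption 2 admits leave-one-out folds and a fixed number of equal folds. The theorem of ZXZ requires $n_k=o(n^{1/3})$, which excludes the latter.

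**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $\bar w\ge0$ and $\bar\kappa\ge1$ satisfy*
$$
\bar\kappa<\tfrac95\,(1-\bar w). \tag{1}
$$
*There is $\delta>0$, depending only on $\bar w$, $\bar\kappa$ and $\zeta$, with the following property. If*
$$
\max_s w_s\le\bar w,\qquad \kappa(\Sigma)\le\bar\kappa,\qquad p\le\delta n,\qquad \|\Sigma\|\le\delta\,\lambda_{d_0}(L^\top L),
$$
*the last condition being void when $d_0=0$, then*
$$
\Pr(\widehat d\ne d_0)\le4n^2\exp\big(-\delta\min_kn_k\big).
$$

For uncorrelated errors, (1) reads $\bar w<4/9$. The bound tends to zero when $n\to\infty$ and $\min_kn_k\ge3\delta^{-1}\log n$. The dimension $p$ may be fixed or a small multiple of $n$. The factor strengths need not diverge, and the ratios of the error variances are unrestricted.

**Theorem 2.** *Let $\alpha\in(4/9,1)$ and $\eta>0$. There are constants $M,c,\gamma_0>0$ and an integer $p_0$ such that, for each multiple $p$ of $p_0$, there exist a model with Gaussian data and an integer $d_1<p$ with the following properties.*

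1. *$L^\top L=pI_{d_0}$, the entries of $L$ are bounded by $M$, and $|w_s-\alpha|<\eta$ for all $s$.*
2. *$\Sigma$ is diagonal with entries in $[1/M,M]$, and $d_0<d_1<d_0+\eta p$.*
3. *If $p\to\infty$ with $p/n\le\gamma_0$, then for any folds satisfying Assumption 2,*
$$
\Pr\{DCV(d_1)<DCV(d_0)-c\}\to1 .
$$

*In particular, $\Pr(\widehat d=d_0)\to0$ whenever $d_{\max}\ge d_1$.*

Thus neither $4/9$ nor the constant $9/5$ in (1) can be increased. The loadings in Theorem 2 are chosen together with the error variances. Loadings drawn at random allow more factors.

**Theorem 3.** *Suppose the data are Gaussian, Assumption 2 holds, and $L$ has i.i.d. $N(0,1)$ entries independent of the $(f_i,e_i)$. Let $\Sigma$ be nonrandom and diagonal, with entries in $[1/M,M]$ for a constant $M$. Suppose that*
$$
d_0/p\to\alpha\in(0,1),\qquad p/n\to0,\qquad(\log n)/p\to0 .
$$

*(a) If $\alpha<1/2$ and $\min_kn_k/\log n\to\infty$, then $\Pr(\widehat d=d_0)\to1$.*

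*(b) If $\alpha>1/2$ and $\eta>0$, there is such a sequence $\Sigma$, with only two distinct variances, for which $\Pr(\widehat d=d_0)\to0$ whenever $d_{\max}\ge\min(d_0+\eta p,\ p-1)$.*

**Remark 1.** The obstruction comes from heteroscedasticity. For a projection $P$ we have $R(P,\sigma^2I)=\sigma^2\sum_s1/P_{ss}$, which can only increase as the range of $P$ shrinks.

**Remark 2.** These are limits of DCV, not of the estimation problem. In both counterexamples the factors are strong, and counting the sample eigenvalues above $\sqrt p$ recovers $d_0$. The examples do not contradict the theorem of ZXZ, in which $d_0$ is fixed.

## 5. Two examples

This section describes the mechanisms informally. The Appendix gives the proofs.

*Gaussian loadings.* Give a small group of variables error variance one and the rest almost none. The principal components that follow the factors describe the errors of this group. Suppose a fraction $t$ of them is added to the model. Per member of the group, the total prediction error is then approximately
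$$
\frac1{1-t}+\frac{\alpha}{1-\alpha}(1-t).
$$
The first term is the error in predicting the noisy variables. The second is the noise that they pass to the other variables through the unweighted regression. The sum decreases at $t=0$ exactly when $\alpha>1/2$.

*Least favourable loadings.* Put $q=1-\alpha<5/9$. Take six variables with error variance $1$, many with variance $3$, and the rest with variance near $0$. The loadings can be arranged so that the next five components have variance close to $\lambda=3-12q/5$. These components raise the leverage of the six variables almost to one and barely change the other leverages. In the limit, adding them changes the prediction error of the first two groups by
$$
\frac{6\lambda}{\lambda-q}-\frac{6\lambda}{q}+\frac{(5-6q)(6q-\lambda)}{q^2}
=\frac{3(9q-5)(20q^2-32q+15)}{q^2(15-17q)}. \tag{2}
$$
The quadratic $20q^2-32q+15$ has no real root, so (2) is negative for every $q\in(0,5/9)$.

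## 6. Concluding remarks

Under the conditions of Theorems 1–3, DCV can count a number of factors proportional to $p$ with no prior upper bound. The largest proportion that is safe under heteroscedasticity is $4/9$ for arbitrary balanced loadings and $1/2$ for Gaussian loadings.

Several cases remain open. Our consistency results do not cover leave-one-out folds, large $p/n$, or the two threshold values themselves. For correlated errors, (1) is only shown to be sufficient. It restricts the correlations more than Assumption 5.b of ZXZ does for fixed $d_{\max}$.

## Appendix A. Proofs for Theorems

We prove the theorems first and collect the lemmas in Section A.4. Write $r=d_0$. The constants $C,c>0$ may change from line to line.

For a positive definite $S$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, write $Q_d=Q_d(S)$. Given $0\le a<b<p$, put
$$
U=Q_a-Q_b,\qquad T=\operatorname{Tr}(US)=\lambda_{a+1}+\dots+\lambda_b,
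$$
$$
q_s=(Q_a)_{ss},\quad u_s=U_{ss},\quad m_s=(USU)_{ss},\quad v_s=(Q_bSQ_b)_{ss}.
$$
If $Q_b$ has positive diagonal, then
$$
\Delta:=R(Q_b,S)-R(Q_a,S)=\sum_s\Delta_s,\qquad
\Delta_s=v_s\Big\{\frac1{(q_s-u_s)^2}-\frac1{q_s^2}\Big\}-\frac{m_s}{q_s^2}. \tag{3}
$$
If $Q_a$ has positive diagonal and $Q_b$ does not, then $\Delta=+\infty$. Unless stated otherwise, $(a,b)=(r,d)$ with $d>r$.

For $0<\varepsilon\le1/10$, call $S$ *$\varepsilon$-accurate* if
$$
(1-\varepsilon)\Sigma_x\preceq S\preceq(1+\varepsilon)\Sigma_x \tag{4}
$$
and, when $r\ge1$, $\|\Sigma\|\le\varepsilon^2\lambda_r(L^\top L)$.

We use four standard facts (Vershynin, 2018, Chapters 2, 4, 5 and 7).

- **(F1)** Under Assumptions 1 and 2 there is $c=c(\zeta)$ such that, if $p\le c\varepsilon^2n$, each $S_k$ satisfies (4) with probability at least $1-2e^{-c\varepsilon^2n}$.
- **(F2)** The average of $N$ independent centred variables with sub-exponential norms at most $Z$ exceeds $tZ$ in absolute value with probability at most $2e^{-cN\min(t,t^2)}$.
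- **(F3)** For $m\le N$, all singular values of an $N\times m$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt N$ with probability at least $1-2e^{-ct^2}$.
- **(F4)** If $v$ is uniform on the unit sphere of $\mathbb R^N$ and $\|A\|\le1$, then $\Pr(|v^\top Av-\operatorname{Tr}A/N|>t)\le2e^{-cNt^2}$.

### A.1. Proof of Theorem 1

Let $\eta=\{9(1-\bar w)/\bar\kappa-5\}/8\in(0,1/2]$, and let $S$ be $\varepsilon$-accurate. By (1), $1-\bar w>5/9$. For small $\varepsilon$, Lemma 3(iii) therefore gives
$$
q_s\ge q_*:=1-\bar w-C\varepsilon>1/2 .
$$
By Lemma 3(iv), the definition of $\kappa$ and Lemma 3(ii), for every $d>r$,
$$
\operatorname{Tr}\{\Psi(S)U\}\ge\frac{1-\varepsilon}{\bar\kappa}\operatorname{Tr}(\Sigma U)\ge\frac{1-C\varepsilon}{\bar\kappa}\,T .
$$
Lemma 2 now yields
$$
\Delta\ge\frac{9q_*(1-C\varepsilon)/\bar\kappa-5}{4q_*^2}\,T\ge\eta T
$$
for a sufficiently small $\varepsilon\le\eta/100$ depending only on $\bar w$ and $\bar\kappa$.

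Take $\delta$ small in terms of $\varepsilon$ and $\zeta$. By (F1), all $S_k$ are $\varepsilon$-accurate except with probability $2ne^{-\delta n}$. Lemma 4 bounds the remaining probability of error by $2np\exp(-\delta\min_kn_k)$. ∎

### A.2. Proof of Theorem 2

Take $p_0,Q^0,Q^1,\Sigma^0$ from Lemma 6 with $q=1-\alpha$, and let
$$
c_0=R(Q^0,\Sigma^0)-R(Q^1,\Sigma^0)>0 .
$$
Let the columns of $L^0$ be an orthonormal basis of the null space of $Q^0$. For $p=Np_0$, let $O_N$ be the orthogonal discrete cosine matrix, whose entries are bounded by $\sqrt{2/N}$. Set
$$
L=\sqrt p\,(O_N\otimes L^0),\qquad\Sigma=I_N\otimes\Sigma^0,\qquad d_1=r+5N .
$$
Then $Q=I_N\otimes Q^0$ and the entries of $L$ are bounded by $\sqrt{2p_0}$. Properties 1 and 2 follow. Also $d_1<p$, because $Q^1\ne0$.

Let $S$ be $\varepsilon$-accurate. The spectrum of $Q\Sigma Q$ has a gap, independent of $N$, after its first $5N$ eigenvalues. For small $\varepsilon$, Lemma 3(iii) and the theorem of Davis and Kahan (1970) give
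$$
\|Q_r-I_N\otimes Q^0\|+\|Q_{d_1}-I_N\otimes Q^1\|\le C\varepsilon .
$$
Here $C$ depends only on the matrices of Lemma 6.

Since $Q_{d_1}SQ_{d_1}=Q_{d_1}(Q_rSQ_r)Q_{d_1}$, this matrix is within $C\varepsilon$ of $I_N\otimes Q^1\Sigma^0Q^1$. The diagonal of $Q^1$ is positive, so for small $\varepsilon$ the diagonal of $Q_{d_1}$ is bounded away from zero, and
$$
p^{-1}\{R(Q_{d_1},S)-R(Q_r,S)\}\le-c_0/p_0+C\varepsilon .
$$

Fix $\varepsilon$ small, and then choose $\gamma_0$ by (F1). Because $L^\top L=pI$, all $S_k$ are $\varepsilon$-accurate with probability tending to one. Lemma 5, applied to $r$ and $d_1$, gives
$$
DCV(d_1)-DCV(r)\le-c_0/p_0+C\varepsilon+o_p(1).
$$
This proves property 3 with $c=c_0/(2p_0)$. ∎

### A.3. Proof of Theorem 3

Put $q=1-\alpha$. Choose $\varepsilon=\varepsilon_n\to0$ with $p\varepsilon^2\to\infty$ and $n\varepsilon^2/p\to\infty$. By (F3), $\lambda_r(L^\top L)\ge cp$ with probability tending to one. By (F1), applied conditionally on $L$, all $S_k$ are then $\varepsilon$-accurate with probability tending to one.

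**Part (a).** It suffices to show that every subsequence has a further subsequence along which the conclusion holds. We may therefore assume that, almost surely, $\lambda_r(L^\top L)\ge cp$ eventually and the limits in Lemma 7 hold for all rational $z<0$. Condition on the loadings.

Let $\eta=(2q-1)/2$. For all large $p$, every $\varepsilon$-accurate $S$ satisfies $\Delta\ge\eta T$ for every $d>r$. Otherwise a sequence of violating pairs $(S,d)$ would contradict Lemma 9. Also $\min_sq_s\ge1/2$ for large $p$, by Lemmas 3 and 7. Lemma 4 completes the proof.

**Part (b).** Since $q<1/2$, we can fix $t\in(0,1)$ with $(2-t)/(1-t)<1/q$. Let $\tau\in(0,\eta)$ be small and put $p_1=\lfloor\tau p\rfloor$. Set $\Sigma_{ss}=1$ for $s\le p_1$ and $\Sigma_{ss}=\tau$ otherwise. Take $d=r+j$ with $j=\lfloor tp_1\rfloor$.

The following estimates hold for all $S=S_k$ simultaneously, with probability tending to one. The constants in $O(\cdot)$ depend only on $\alpha$ and $t$.

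Let $\Pi$ project onto the first $p_1$ coordinates. The projection $Q$ is uniformly distributed. Its leading $p_1\times p_1$ block therefore has the law of
$$
(Z^\top Z)^{-1/2}Z_1^\top Z_1(Z^\top Z)^{-1/2},
$$
where $Z$ is a $p\times p_1$ standard Gaussian matrix and $Z_1$ consists of its first $p-r$ rows. By (F3), the eigenvalues of this block are $q+O(\sqrt\tau)$. They are also the nonzero eigenvalues of $Q\Pi Q$. Since $\|\Sigma-\Pi\|=\tau$, Lemma 3(iii) gives
$$
\lambda_l=q+O(\sqrt\tau)\quad(r<l\le r+p_1),\qquad\lambda_l=O(\tau)\quad(l>r+p_1). \tag{5}
$$
Hence $T=j\{q+O(\sqrt\tau)\}$. By Lemma 3(ii), also $\operatorname{Tr}(\Pi U)=j\{q+O(\sqrt\tau)\}$, while $\operatorname{Tr}\{(I-\Pi)U\}\le j$.

The unconditional law of $S_k$ is invariant under conjugation by orthogonal matrices that commute with $\Pi$. Its eigenvalues are almost surely distinct, so the law of $U$ is invariant too. By (F4), each $u_s$ is within $\tau$ of the average over its block of coordinates, except with probability exponentially small in $p$. Since $\log n=o(p)$, a union bound over $k$ and $s$ gives
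$$
u_s=tq+O(\sqrt\tau)\quad(s\le p_1),\qquad u_s=O(\tau)\quad(s>p_1).
$$
Moreover $q_s=q+o(1)$ uniformly, by Lemmas 3 and 7. For small $\tau$, the diagonal of $Q_d$ is therefore at least $(1-t)q/2$.

By (5), $\sum_sv_s=O(p_1)$. By (5) and Lemma 3(ii),
$$
\sum_{s\le p_1}v_s\le\operatorname{Tr}(\Sigma Q_dSQ_d)=\{1+o(1)\}\sum_{l>d}\lambda_l^2=p_1\{(1-t)q^2+O(\sqrt\tau)\}.
$$
Substituting in (3),
$$
\frac{\Delta}{p_1}\le t\Big(\frac{2-t}{1-t}-\frac1q\Big)+O(\sqrt\tau).
$$
The right side is negative for small $\tau$. Lemma 5 then shows that $DCV(d)<DCV(r)$ with probability tending to one. ∎

### A.4. Supporting lemmas and their proofs

Lemmas 1 and 2 hold for any positive definite $S$ and any $0\le a<b<p$. Coordinates with $u_s=0$ have $m_s=\Delta_s=0$ and can be ignored.

**Lemma 1.** *Suppose $Q_b$ has positive diagonal, $u_s>0$ and $0<\sigma_s\le1/(S^{-1})_{ss}$. Put $h_s=\sigma_su_s^2/m_s$ and $y_s=q_s\sigma_su_s/m_s$. Then $h_s<1$, $h_s\le y_s\le1$, and*
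$$
\Delta_s\ge\frac{2q_s\sigma_su_s-m_s}{q_s^2(1-h_s)}. \tag{6}
$$

*Proof.* Drop the subscript $s$. Applying the Cauchy–Schwarz inequality separately to $a<l\le b$ and to $l>b$ gives
$$
\frac1\sigma\ge\sum_{l>a}\frac{\phi_{ls}^2}{\lambda_l}\ge\frac{u^2}{m}+\frac{(q-u)^2}{v}.
$$
Thus $h<1$ and $v/(q-u)^2\ge\sigma/(1-h)$. Since $v/(q-u)\le\lambda_{b+1}\le m/u$, the display also gives $1/\sigma\ge qu/m$, that is, $y\le1$. The bound $h\le y$ follows from $u\le q$. Finally,
$$
q^2\Delta_s=\frac{v}{(q-u)^2}\,u(2q-u)-m\ge\frac{\sigma u(2q-u)}{1-h}-m=\frac{2q\sigma u-m}{1-h}.\qquad∎
$$

**Lemma 2.** *If $q_s\ge q_*>0$ for all $s$, then*
$$
\Delta\ge\frac{9q_*\operatorname{Tr}\{\Psi(S)U\}-5T}{4q_*^2}.
$$

*Proof.* We may assume that $Q_b$ has positive diagonal. Apply Lemma 1 with $\sigma_s=1/(S^{-1})_{ss}$ and drop subscripts. We claim that
$$
\frac{2y-1}{1-h}\ge\frac{9y-5}{4}.
$$
For $1/2\le y\le1$, the left side is at least $2y-1\ge(9y-5)/4$. For $y<1/2$, it is at least $(2y-1)/(1-y)$, and
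$$
\frac{2y-1}{1-y}-\frac{9y-5}{4}=\frac{(3y-1)^2}{4(1-y)}\ge0 .
$$

Put $x=\sigma u/m$, so that $x\le1/q$. The claim and (6) give $\Delta_s\ge m\,g(1/q)/4$, where $g(t)=9xt-5t^2$. The function $g$ decreases on $[x,\infty)$. Hence
$$
\Delta_s\ge\frac m4\,g(1/q_*)=\frac{9q_*\sigma u-5m}{4q_*^2}.
$$
Summing over $s$ proves the lemma. ∎

**Lemma 3.** *If $S$ is $\varepsilon$-accurate, the following hold with an absolute constant $C$.*

*(i) $\lambda_p\ge\lambda_p(\Sigma)/2$ and $\lambda_{r+1}\le2\|\Sigma\|$. If $r\ge1$, then $\lambda_{r+1}\le4\varepsilon^2\lambda_r$.*

*(ii) $|v^\top\Sigma v-v^\top Sv|\le C\varepsilon\,v^\top Sv$ for all $v$ in the range of $Q_r$.*

*(iii) $\|Q_r-Q\|\le C\varepsilon$ and $\|Q_rSQ_r-Q\Sigma Q\|\le C\varepsilon\|\Sigma\|$.*

*(iv) $\Psi(S)\succeq(1-\varepsilon)\Psi(\Sigma)$.*

*Proof.* Part (i) follows from (4) and Weyl's inequalities. Part (iv) follows by inverting $S\succeq(1-\varepsilon)\Sigma$. For $r=0$ the other parts are immediate, so let $r\ge1$.

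Write $S=\Sigma_x+\Sigma_x^{1/2}E\Sigma_x^{1/2}$ with $\|E\|\le\varepsilon$, and let $L^+=(L^\top L)^{-1}L^\top$. Then
$$
L^\top v=L^+\big(Sv-\Sigma v-\Sigma_x^{1/2}E\Sigma_x^{1/2}v\big),
$$
$$
\|L^+\|^2\le\varepsilon^2/\|\Sigma\|,\qquad\|L^+\Sigma_x^{1/2}\|^2\le1+\varepsilon^2 .
$$
Let $v$ lie in the range of $Q_r$. We have $v^\top\Sigma_xv\le2v^\top Sv$, and both $\|Sv\|^2$ and $\|\Sigma v\|^2$ are at most $2\|\Sigma\|\,v^\top Sv$. It follows that
$$
\|L^\top v\|^2\le C\varepsilon^2v^\top Sv .
$$
Since $v^\top\Sigma v=v^\top\Sigma_xv-\|L^\top v\|^2$, part (ii) follows.

Next, $\|(I-Q)v\|\le\|L^+\|\,\|L^\top v\|\le C\varepsilon^2\|v\|$. The projections $Q$ and $Q_r$ have equal rank, so $\|Q_r-Q\|=\|(I-Q)Q_r\|\le C\varepsilon^2$. Together with (i) and (ii), this proves (iii). ∎

**Lemma 4.** *Suppose Assumptions 1 and 2 hold. Let $0<\eta\le1/2$ and $\varepsilon\le\eta/100$. Let $\mathcal G_k$ be the event that $S=S_k$ is $\varepsilon$-accurate, $\min_s(Q_r)_{ss}\ge1/2$, and $\Delta\ge\eta T$ for all $r<d<p$. Then, for some $c=c(\eta,\zeta)$,*
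$$
\Pr\Big(\{\widehat d\ne r\}\cap\bigcap_k\mathcal G_k\Big)\le2np\exp\big(-c\min_kn_k\big).
$$

*Proof.* Fix $k$, condition on the observations outside $M_k$, and suppose $\mathcal G_k$ holds.

For $d<r$, take $(a,b)=(d,r)$. Since $v_s\le\lambda_{r+1}(q_s-u_s)$ and $q_s-u_s\ge1/2$, (3) gives $\Delta_s\le8\lambda_{r+1}u_s-m_s$. By Lemma 3(i),
$$
\Delta\le(32\varepsilon^2-1)T\le-\eta T .
$$
Thus for every $d\ne r$, with $\{a,b\}=\{d,r\}$, we have $|\Delta|\ge\eta T$, and the sign of $\Delta$ favours $r$. Candidates with $R(Q_d,S)=\infty$ are never selected and can be discarded.

Let $W_d$ be diagonal with entries $(Q_d)_{ss}^{-2}$. For every $V$,
$$
R(Q_b,V)-R(Q_a,V)=\operatorname{Tr}(AV),\qquad A=A_1-A_2,
$$
where
$$
A_1=Q_b(W_b-W_a)Q_b\succeq0,\qquad A_2=UW_aU+UW_aQ_b+Q_bW_aU .
$$

Write $\|\cdot\|_*$ for the nuclear norm. Since $\|W_a\|\le4$, the positive semidefinite matrix $S^{1/2}UW_aUS^{1/2}$ has trace at most $4T$. Expanding $U$ in eigenvectors gives
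$$
\|S^{1/2}UW_aQ_bS^{1/2}\|_*\le\sum_{a<l\le b}4\sqrt{\lambda_l\lambda_{b+1}}\le4T .
$$
Since $USQ_b=0$, we also have $\operatorname{Tr}(A_1S)=\Delta+\operatorname{Tr}(W_aUSU)\le|\Delta|+4T$. Therefore $\|S^{1/2}AS^{1/2}\|_*\le|\Delta|+16T$, and by (4),
$$
Z:=\|\Sigma_x^{1/2}A\Sigma_x^{1/2}\|_*\le34|\Delta|/\eta .
$$

It follows that $|\operatorname{Tr}(A\Sigma_x)-\Delta|\le\varepsilon Z<|\Delta|/2$. For $i\in M_k$, the variable $x_i^\top Ax_i$ is a linear combination of squares of unit-variance linear forms in $x_i$, with absolute coefficients summing to $Z$. By Assumption 1, its sub-exponential norm is at most $C\zeta^2Z$. By (F2), $\operatorname{Tr}(AV_k)$ has the sign of $\Delta$ except with probability $2e^{-cn_k}$.

Take a union bound over $k$ and $d$. Outside the exceptional event, every fold strictly prefers $r$ to every other candidate. ∎

**Lemma 5.** *Let the data be Gaussian, $p\to\infty$, $\|\Sigma\|\le M$ and $r\le d<p$. Suppose that, with probability tending to one, all $S_k$ are $\varepsilon$-accurate and all diagonal entries of all $Q_d(S_k)$ are at least a constant $q_*>0$. Then*
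$$
\Big|DCV(d)-\frac1p\sum_k\frac{n_k}nR\big(Q_d(S_k),S_k\big)\Big|\le\frac{4M\varepsilon}{q_*^2}+o_p(1).
$$

*Proof.* Let $\mathcal G_k$ be the event that $S_k$ has the two stated properties. It depends only on $L$ and the observations outside $M_k$. On $\mathcal G_k$, let $A_k=Q_dW_dQ_d$, with $W_d$ as in Lemma 4. By (4) and Lemma 3(i),
$$
\|\Sigma_x^{1/2}A_k\Sigma_x^{1/2}\|\le4M/q_*^2 .
$$
Hence $|\operatorname{Tr}\{A_k(S_k-\Sigma_x)\}|\le4M\varepsilon p/q_*^2$. For $i\in M_k$, the conditional variance of $x_i^\top A_kx_i$ is at most $2p(4M/q_*^2)^2$. Therefore
$$
\mathbb E\,\frac1{np}\sum_k\sum_{i\in M_k}\mathbf 1_{\mathcal G_k}\big|x_i^\top A_kx_i-\operatorname{Tr}(A_k\Sigma_x)\big|=O(p^{-1/2}).
$$
Markov's inequality completes the proof. ∎

**Lemma 6.** *Let $0<q<5/9$ and $\eta>0$. There exist $p_0>5/\eta$, an orthogonal projection $Q^0$ on $\mathbb R^{p_0}$ and a positive definite diagonal $\Sigma^0$ such that:*

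1. *$|Q^0_{ss}-q|<\eta$ for all $s$;*
2. *$\lambda_5(Q^0\Sigma^0Q^0)>\lambda_6(Q^0\Sigma^0Q^0)$;*
3. *the projection $Q^1$, obtained from $Q^0$ by removing the five leading eigenvectors of $Q^0\Sigma^0Q^0$, has positive diagonal and satisfies $R(Q^1,\Sigma^0)<R(Q^0,\Sigma^0)$.*

*Proof.* The construction uses integers $J,J'\ge2$ and small numbers $t,\tau>0$.

*Step 1: the noisy coordinates.* Let $D=\operatorname{diag}(I_6,3I_{5J})$. Let $G$ be a $6\times5$ matrix with orthonormal columns orthogonal to the vector of ones $\mathbf 1_6$. Its rows have squared norm $5/6$. Let $H=I_5\otimes\mathbf 1_J/\sqrt J$, and put
$$
\theta=\frac{6q}5,\qquad\lambda=3-2\theta,\qquad
\Phi=\begin{pmatrix}\sqrt\theta\,G\\ \sqrt{1-\theta}\,H\end{pmatrix}.
$$
Then $\Phi^\top\Phi=I_5$ and $\Phi^\top D\Phi=\lambda I_5$. Since $q<5/9$, we have $\lambda>3q$. For $0<t<\lambda-3q$, define
$$
\Gamma=D^{-1}-\Phi\Phi^\top/\lambda,\qquad\Pi=\operatorname{diag}(0_{6\times6},\,I-HH^\top),\qquad\Omega=q\Pi+t\Gamma .
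$$
The matrix $D^{1/2}\Gamma D^{1/2}$ is an orthogonal projection, so $0\preceq\Gamma\preceq I$ and $\Gamma D\Gamma=\Gamma$. Also $\Gamma D\Phi=\Pi\Phi=\Pi D\Phi=0$, whence $\Omega^{1/2}D\Phi=0$.

Let $Y=(1+t)^{-1/2}(\Phi,\ \Omega^{1/2})$, which has $m=11+5J$ columns. Then
$$
YY^\top=\frac{\Phi\Phi^\top+q\Pi+t\Gamma}{1+t}\preceq I,\qquad
\Lambda:=Y^\top DY=\frac{\operatorname{diag}(\lambda I_5,\ \Omega^{1/2}D\Omega^{1/2})}{1+t}.
$$
Moreover $\|\Omega^{1/2}D\Omega^{1/2}\|=\|D^{1/2}\Omega D^{1/2}\|\le3q+t<\lambda$.

*Step 2: completion to a projection.* Let $B=(I_m-Y^\top Y)^{1/2}$. Let $F$ project $\mathbb R^{J'}$ onto the span of the discrete sine and cosine vectors of frequencies $1,\dots,\lfloor qJ'/2\rfloor$. Then $F\mathbf 1_{J'}=0$, and all diagonal entries of $F$ equal $2\lfloor qJ'/2\rfloor/J'$. Append $mJ'$ auxiliary coordinates and set
$$
\widetilde Y=\begin{pmatrix}Y\\ B\otimes\mathbf 1_{J'}/\sqrt{J'}\end{pmatrix},\qquad
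Q^0=\widetilde Y\widetilde Y^\top+\operatorname{diag}(0,\ I_m\otimes F),\qquad
\Sigma^0=\operatorname{diag}(D,\tau I).
$$
The columns of $\widetilde Y$ are orthonormal and are annihilated by the second summand of $Q^0$. Hence $Q^0$ is an orthogonal projection.

*Step 3: the comparison at $\tau=0$.* Here $Q^0\Sigma^0Q^0=\widetilde Y\Lambda\widetilde Y^\top$. Thus property 2 holds, and the leading eigenvectors are the first five columns of $\widetilde Y$.

Let $\Lambda'\preceq\Lambda$ be obtained by setting the first diagonal block of $\Lambda$ to zero. As $J'\to\infty$, the auxiliary diagonal entries of $Q^0$ and $Q^1$ tend to $q$. The auxiliary coordinates therefore contribute to $R(Q^1,\Sigma^0)-R(Q^0,\Sigma^0)$ an amount tending to
$$
q^{-2}\operatorname{Tr}\{B(\Lambda'-\Lambda)B\}\le0 .
$$

The noisy blocks of $Q^1$ and $Q^0$ are $\Omega/(1+t)$ and $(\Phi\Phi^\top+\Omega)/(1+t)$. So the noisy coordinates contribute exactly $R(\Omega,D)-R(\Phi\Phi^\top+\Omega,D)$. We compute the limit of each term as $t\downarrow0$.

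For $s\le6$, we have $(\Phi\Phi^\top)_{ss}=q$ and $\Gamma_{ss}=1-q/\lambda>0$. Column $s$ of $\Omega$ is $t$ times that of $\Gamma$. Using $\Gamma D\Gamma=\Gamma$, the contribution of $s$ tends to
$$
\frac1{\Gamma_{ss}}-\frac{\lambda q}{q^2}=\frac\lambda{\lambda-q}-\frac\lambda q .
$$

For each of the other $5J$ noisy coordinates, put $\pi=\Pi_{ss}=1-1/J$ and $u=(\Phi\Phi^\top)_{ss}=(1-\theta)/J$. Its contribution tends to
$$
\frac3\pi-\frac{3q^2\pi+\lambda u}{(q\pi+u)^2}=\frac{u\,(6q-\lambda+3u/\pi)}{(q\pi+u)^2}.
$$
As $J\to\infty$, the sum of these limits over all noisy coordinates tends to (2), which is negative.

*Step 4: choice of parameters.* Choose $J$ large, then $t$ small, then $J'$ large. All diagonal entries of $Q^0$ approach $q$, the diagonal of $Q^1$ is positive, and $p_0>5/\eta$. Thus properties 1–3 hold at $\tau=0$. By the spectral gap, $Q^1$ depends continuously on $\tau$, so they persist for small $\tau>0$. ∎

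**Lemma 7.** *In the setting of Theorem 3, fix $z<0$ and put $g_s(z)=\{Q(zI-Q\Sigma Q)^{-1}Q\}_{ss}$. Then, in probability,*
$$
\max_s|Q_{ss}-(1-\alpha)|\to0,\qquad
\max_{s,t}\Big|\frac1{g_s(z)}+\Sigma_{ss}-\frac1{g_t(z)}-\Sigma_{tt}\Big|\to0 .
$$

*Proof.* The first limit follows from (F4), since $Q$ is uniformly distributed. For the second, let $B=(\Sigma-zI)^{-1}$. Then
$$
Q(Q\Sigma Q-zI)^{-1}Q=B-BL(L^\top BL)^{-1}L^\top B,
$$
because both sides annihilate the columns of $L$ and send $B^{-1}v$ to $v$ whenever $Qv=v$.

Let $l_s^\top$ be row $s$ of $L$ and $A_s=L^\top BL-B_{ss}l_sl_s^\top$. The Sherman–Morrison formula gives
$$
1/g_s(z)+\Sigma_{ss}=z-l_s^\top A_s^{-1}l_s .
$$
By (F3), $\max_s\|A_s^{-1}\|\le C/p$ with probability tending to one. Since $l_s$ is independent of $A_s$, (F2) gives $\max_s|l_s^\top A_s^{-1}l_s-\operatorname{Tr}A_s^{-1}|\to0$ in probability. Finally, $A_s^{-1}-(L^\top BL)^{-1}$ is positive semidefinite, with rank at most one and norm at most $C/p$. So all the traces are within $C/p$ of a common value. ∎

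For a finite measure $\mu$, write $G_\mu(z)=\int(z-x)^{-1}d\mu(x)$. The hypothesis of the next lemma is the Aronszajn–Krein relation between spectral measures of rank-one perturbations (Simon, 2005, Chapter 11).

**Lemma 8.** *Let $\mu,\tilde\mu$ be compactly supported measures of mass at most one. Suppose that, for real numbers $\sigma,\tilde\sigma$ and all nonreal $z$,*
$$
G_\mu(z)-G_{\tilde\mu}(z)=(\sigma-\tilde\sigma)\,G_\mu(z)G_{\tilde\mu}(z). \tag{7}
$$
*Let $\nu\le\mu$ and $\tilde\nu\le\tilde\mu$ be nonzero measures carried by $[x_0,\infty)$, with $\mu-\nu$ and $\tilde\mu-\tilde\nu$ carried by $(-\infty,x_0]$. Let $u,\tilde u$ be the masses of $\nu,\tilde\nu$, and let $\beta,\tilde\beta$ be the means of $\nu/u,\tilde\nu/\tilde u$. If $u>\tilde u$, then $\beta-\sigma\le\tilde\beta-\tilde\sigma$.*

*Proof.* If $\sigma=\tilde\sigma$, then $\mu=\tilde\mu$, and $\nu$ is $\tilde\nu$ plus an atom at $x_0$. Hence $\beta\le\tilde\beta$.

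Let $\sigma\ne\tilde\sigma$. Multiply (7) by $(z-x)^2$ and let $z\to x$ vertically. This shows that $\mu$ and $\tilde\mu$ have no common atom, so the diagonal is $\mu\otimes\tilde\mu$-null. It also follows that $\nu=\chi\mu$ and $\tilde\nu=\chi\tilde\mu$ for a single nondecreasing function $\chi$, equal to $0$ below $x_0$ and $1$ above it.

Write $f[x,y]=\{f(x)-f(y)\}/(x-y)$. Equation (7) states that
$$
\int f\,d\mu-\int f\,d\tilde\mu=(\sigma-\tilde\sigma)\iint f[x,y]\,d\mu(x)\,d\tilde\mu(y) \tag{8}
$$
for $f(x)=1/(z-x)$. Expanding in $1/z$ gives (8) for polynomials, and approximation gives it for all $f\in C^1$.

Let $\chi_N(x)=\chi_0\{N(x-x_0)\}$. Here $\chi_0\in C^1$ is nondecreasing, equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, and has $\chi_0(0)=\chi(x_0)$. Then $\chi_N\to\chi$ pointwise. Taking $f=\chi_N$ in (8) shows that $u>\tilde u$ forces $\sigma>\tilde\sigma$.

Now take $f(x)=(x-\tilde\beta)\chi_N(x)$, for which
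$$
f[x,y]=\chi_N(x)+(y-\tilde\beta)\chi_N[x,y].
$$
Since $\tilde\beta\ge x_0$, the last term is at most $|y-x_0|\,\chi_N[x,y]$. This is at most $2\sup\chi_0'$ if $|y-x_0|\le2/N$, and at most $2$ otherwise. Fatou's lemma, for functions bounded above, yields
$$
u(\beta-\tilde\beta)\le(\sigma-\tilde\sigma)\Big\{u+\iint(y-\tilde\beta)\chi[x,y]\,d\mu(x)\,d\tilde\mu(y)\Big\}.
$$

It remains to show that the double integral is nonpositive. Off the diagonal,
$$
\chi[x,y]=\frac{\chi(x)\{1-\chi(y)\}+\chi(y)\{1-\chi(x)\}}{|x-y|}.
$$
The first summand vanishes unless $y\le x_0\le\tilde\beta$, so its contribution is nonpositive. The second contributes
$$
\int\Big\{\int\frac{y-\tilde\beta}{y-x}\,d\tilde\nu(y)\Big\}\,d(\mu-\nu)(x).
$$
For $x\le x_0$, the function $y\mapsto1-(\tilde\beta-x)/(y-x)$ is concave on $(x,\infty)$. By Jensen's inequality, the inner integral is nonpositive for $(\mu-\nu)$-almost every $x$. ∎

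**Lemma 9.** *Let $0<\alpha<1/2$ and $q=1-\alpha$. Consider a nonrandom sequence $(L,\Sigma,S,d)$ with $p\to\infty$ and $r<d<p$. Suppose that $\Sigma$ is diagonal with entries in $[1/M,M]$, that $S$ is $\varepsilon$-accurate with $\varepsilon\to0$, and that the limits in Lemma 7 hold for all rational $z<0$. Then*
$$
\liminf\ \Delta/T\ge(2q-1)/q^2 .
$$

*Proof.* We may assume that $Q_d$ has positive diagonal. Put $j=d-r=\sum_su_s$ and $\sigma_s=(1-\varepsilon)\Sigma_{ss}$. By Lemma 3(iv), these $\sigma_s$ are admissible in Lemma 1. When $u_s>0$, let $\beta_s=m_s/u_s$.

By Lemma 3, the numbers $\sigma_s$, $\beta_s$ and $\lambda_l$ for $l>r$ lie in $[1/(2M),2M]$. In particular, $T$ is of exact order $j$. The same lemma gives
$$
\max_s|q_s-q|\to0,\qquad\sum_s\sigma_su_s=T+o(j),\qquad\sum_su_s(\sigma_s-\beta_s)=o(j). \tag{9}
$$

Let $\mu_s$ put mass $\phi_{ls}^2$ at $\lambda_l$ for each $l>r$, and let $\nu_s$ be the part with $l\le d$. Then $G_{\mu_s}(z)=\{Q_r(zI-Q_rSQ_r)^{-1}Q_r\}_{ss}$. For fixed $z<0$ this is bounded away from zero, and by Lemma 3(iii) it equals $g_s(z)+o(1)$ uniformly in $s$. Thus, for rational $z<0$,
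$$
\max_{s,t}\big|1/G_{\mu_s}(z)+\sigma_s-1/G_{\mu_t}(z)-\sigma_t\big|\to0 . \tag{10}
$$

Fix $\xi\in(0,1/2)$. Considering only coordinates with positive $u_s$, define
$$
\theta=\max\big(\{\xi\}\cup\{u_s:\beta_s>\sigma_s+\xi\}\big),\qquad
X=\{t:\ \beta_t<\sigma_t,\ u_t<\theta-\xi\}.
$$
Note that $\theta\le q+o(1)$, so $\theta$ is bounded away from one.

*Step 1: $\sum_{t\in X}u_t\le\xi j$ for large $p$.* Suppose this fails along a subsequence. Then $X$ is nonempty, so $\theta>\xi$. Choose $s$ with $u_s=\theta$ and $\beta_s>\sigma_s+\xi$, and choose $t\in X$ with $u_t\ge\xi j/p$. Along a further subsequence, $\lambda_d\to x_0$, $j/p\to\pi$, and
$$
(\sigma_s,\mu_s,\nu_s)\to(\sigma,\mu,\nu),\qquad(\sigma_t,\mu_t,\nu_t)\to(\tilde\sigma,\tilde\mu,\tilde\nu),\qquad p^{-1}\sum_i\mu_i\to\bar\mu,
$$
with weak convergence of the measures. The limits have the order and support properties required in Lemma 8. In the notation of that lemma, $u\ge\xi$ and $\beta\ge\sigma+\xi$.

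Suppose first that $\pi>0$. Then $0<\tilde u\le u-\xi$ and $\tilde\beta\le\tilde\sigma$. Equation (7) follows from (10) by analytic continuation. Lemma 8 gives $\xi\le\beta-\sigma\le\tilde\beta-\tilde\sigma\le0$, a contradiction.

Suppose next that $\pi=0$, so that $\bar\mu$ is carried by $(-\infty,x_0]$. For rational $z<0$, put $\omega=1/G_\mu(z)+\sigma$. By (10), $(\omega-\sigma_i)G_{\mu_i}(z)\to1$ uniformly in $i$. By Lemma 3(ii),
$$
\frac1p\sum_i\sigma_iG_{\mu_i}(z)=\frac{1-\varepsilon}p\sum_{l>r}\frac{\phi_l^\top\Sigma\phi_l}{z-\lambda_l}\to zG_{\bar\mu}(z)-q .
$$
Averaging over $i$ therefore gives $(\omega-z)G_{\bar\mu}(z)=\alpha$. By analytic continuation,
$$
G_\mu(z)\,\{(z-\sigma)G_{\bar\mu}(z)+\alpha\}=G_{\bar\mu}(z)
$$
for all nonreal $z$.

The function $G_{\bar\mu}$ is analytic and positive on $(x_0,\infty)$. So $G_\mu$ extends analytically, with real values, across $(\max(x_0,\sigma),\infty)$. By Stieltjes inversion $\mu$ has no mass on that interval, and there $G_\mu(z)\le1/(z-\sigma)$. If $\sigma\ge x_0$, it follows that $\beta\le\sigma$. If $\sigma<x_0$, then $G_\mu(z)$ stays bounded as $z\downarrow x_0$, so $\mu$ has no atom at $x_0$ and $\nu=0$. Both conclusions are contradictions.

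*Step 2: summation.* For large $p$ all $q_s$ exceed $1/2$, and (6) gives
$$
q_s^2\Delta_s\ge(2q_s-1)\sigma_su_s+\frac{u_s(\sigma_s-\beta_s)}{1-h_s},\qquad h_s=\frac{u_s\sigma_s}{\beta_s}.
$$
With $C$ depending only on $M$ and $\alpha$, we claim that
$$
\frac{u_s(\sigma_s-\beta_s)}{1-h_s}\ge\frac{u_s(\sigma_s-\beta_s)}{1-\theta}-C\xi u_s-Cu_s\mathbf 1\{s\in X\}.
$$
There are four cases.

- If $\beta_s>\sigma_s+\xi$, the numerator is negative and $h_s\le u_s\le\theta$.
- If $\sigma_s\le\beta_s\le\sigma_s+\xi$, then $h_s\le q_s$, and both fractions are $O(\xi u_s)$.
- If $\beta_s<\sigma_s$ and $s\notin X$, the numerator is positive and $h_s\ge u_s\ge\theta-\xi$.
- If $s\in X$, the left side is positive and the fraction on the right is $O(u_s)$.

The resulting lower bound on $q_s^2\Delta_s$ is $O(u_s)$ in absolute value. We may therefore replace $q_s$ by $q$ at a total cost of $o(j)$. Summing over $s$, and using (9) and Step 1, gives
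$$
q^2\Delta\ge(2q-1)T-C\xi j-o(j).
$$
Since $j\le2MT$ and $\xi$ is arbitrary, the lemma follows. ∎
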